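# Following Users Without Predicting Them: Size-Independent Latency–Budget Trade-offs for Edge Service Placement with Metric Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile edge computing, services migrate to keep up with their users, and the operator limits the long-run cost of these migrations. We ask how much extra budget an online operator with no mobility model needs to approach the latency of an offline planner. We assume that communication delay and migration cost are proportional to one metric shared by all users, and that each node's computing delay is a fixed convex function of its load, with hard capacities allowed. Movements are arbitrary but do not react to the algorithm's random choices.

We prove that expected long-run latency within $1+\varepsilon$ of the offline optimum is attainable with a budget factor independent of the numbers of users and nodes, whenever the network has bounded doubling dimension or excludes a fixed minor. In dimension $\delta$ the factor is $O(\delta\varepsilon^{-3}\log(2/\varepsilon))$, and linear growth in $\delta$ is necessary for every latency factor below 3. Over all networks we determine the trade-off exactly: a bounded budget factor permits latency factor $\alpha$ if and only if $\alpha>3$, and the infimum of such factors is $1+1/(\alpha-3)$. The lower bounds hold for one user with known Markov mobility.

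## I. Introduction

Mobile edge computing (MEC) runs each user's service on a small server near that user. The benefit fades when the user moves away, so the service has to follow. Following too closely exhausts the operator's migration budget, and it overloads the servers where users gather.

Ouyang, Zhou and Chen [1] formulated this tension as the minimization of time-averaged latency under a time-averaged migration budget. Their aim was to approach the offline optimum without any assumption on mobility, and they state such a guarantee for a drift-plus-penalty algorithm [1, Thms. 5 and 6]. With equal budgets, however, no online algorithm can achieve this. Section VI gives a 24-node instance on which every online algorithm within the budget loses a factor $3/2$.

The aim can be recovered by giving the online algorithm $\beta$ times the offline budget and asking for at most $\alpha$ times the offline latency. Such a guarantee is most useful if $\beta$ does not grow with the system. We study this question when both distance-related costs come from one metric and computing delays are fixed convex functions of load. The results are as follows.

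1. **Near-optimal latency.** On networks of bounded doubling dimension, and on planar and other minor-free networks, $\alpha=1+\varepsilon$ is achievable with $\beta$ independent of the numbers of users and nodes, the diameter, the capacities and the budget (Theorem 3).
2. **The role of dimension.** For each fixed $1<\alpha<3$, the best budget factor over networks of doubling dimension at most $\delta$ is $\Theta(\delta)$ (Theorems 3 and 4).
3. **The exact trade-off on general networks.** The pairs achievable on all networks are bounded by the curve $(\alpha-3)(\beta-1)=1$ (Theorems 3 and 5).

Two observations drive the upper bounds. First, congestion does not depend on where users are, so the uncertain part of the latency is a sum of single-user terms. On the networks of item 1, each term can be learned from a number of observations independent of network size. Second, moving every service at once costs at most two slots' worth of communication delay plus the users' displacement. We can therefore round each new fractional placement from scratch, with no loss in expected congestion.

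Section II reviews earlier work and Section III sets up the model. Section IV presents the algorithms and Section V analyzes them. Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

One line of work treats long-term budgets by Lyapunov optimization [1], [2], which can accommodate arbitrary sample paths [3]. Its per-slot comparison requires that the algorithm could copy the benchmark's action at the benchmark's cost. Migration breaks this requirement, because the two start each slot from different placements. We keep the virtual queue but make the comparison over whole frames.

A second line minimizes a weighted sum of service and movement costs. With one user and no computing delay, this is page migration [4]. Westbrook [5] obtained an asymptotic ratio of $(3+\sqrt5)/2$ by moving to the requester periodically with a random offset, and our periodic method builds on that idea. Deterministic phase-based algorithms appear in [6]. For many pages with node capacities, requested one at a time, Bartal [7] gave a ratio polylogarithmic in the system size. Online clustering with movement cost [8] has interchangeable centers and no congestion.

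Our problem is also a metrical task system. On $n$ states, nearly optimal service cost can be combined with an $O(\log^2 n)$ factor on movement [9], and this order is necessary in general [10]. With $N$ users and $M$ nodes there are up to $M^N$ states, giving $O(N^2\log^2M)$. To our knowledge, no size-independent latency–budget guarantee was known for users coupled by congestion.

We borrow several tools: rings and nets from coreset constructions [11], tree covers [12], the shifted entropy regularizer [13], scale-dependent entropy weights [14], and rounding by convex decomposition as in permutation learning [15]. Metrics with distances 1, 2 and 3 are standard in hardness proofs for facility location [16].

## III. System Model and Problem Formulation

### A. Service Placement Model

A *network* is a finite metric space $(\mathcal M,d)$ of $M$ nodes. There are $N$ users, each with one service that is active in every slot. In slot $t$, the vector $r_t\in\mathcal M^N$ gives the users' locations and $x_t\in\mathcal M^N$ gives the placement of their services. For such vectors, put $d(x,y)=\sum_k d(x^k,y^k)$.

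Let $N_i(x)$ be the number of services at node $i$. Every placement must satisfy $N_i(x)\le\bar N_i$, where the $\bar N_i$ are integer capacities. An initial placement $x_0$ is given.

The *trace* $r_1,r_2,\dots$ is arbitrary but fixed in advance. An online algorithm may randomize, and chooses $x_t$ after seeing $r_1,\dots,r_t$.

A network has *doubling dimension* at most $\delta$ if every ball is covered by $2^\delta$ balls of half its radius. It is *$h$-minor-free* if it is the shortest-path metric of an edge-weighted graph with no complete minor on $h$ vertices. Planar networks are 5-minor-free.

### B. QoS Model

The total latency in slot $t$ is
$$f_t(x)=d(r_t,x)+P(x),\qquad P(x)=\sum_i g_i(N_i(x)),$$
where each $g_i:\{0,\dots,\bar N_i\}\to[0,\infty)$ is convex. The first term is communication delay and the second is computing delay. The equal-sharing model of [1], with demand $R$ and node speed $F_i$, is the case $g_i(n)=Rn^2/F_i$. Section V-C treats demands that vary within a bounded range.

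### C. Migration Cost Model

Migration in slot $t$ costs $d(x_{t-1},x_t)$. A proportionality constant can be absorbed into the budget. For an interval $I$ of slots and a placement sequence $y$, write
$$S_I(y)=\sum_{t\in I}f_t(y_t),\qquad E_I(y)=\sum_{t\in I}d(y_{t-1},y_t).$$

### D. Measuring the Performance-Cost Trade-off

A *plan* is any placement sequence $y$, possibly chosen with knowledge of the whole trace. It has *rate* $e$ if there are numbers $e_t\ge d(y_{t-1},y_t)$ whose time average converges to $e$. This includes every plan whose average migration cost has a limit at most $e$, which is the constraint in [1].

**Definition 1.** A pair $\alpha,\beta\ge1$ is *achievable* on a network if, for all $N$, capacities, functions $g_i$, initial placements and budgets $E_{avg}>0$, some online algorithm satisfies the following on every trace:

- $\limsup_T E_{[1,T]}(x)/T\le E_{avg}$ with probability one;
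- $\mathbb E\,S_{[1,T]}(x)\le\alpha S_{[1,T]}(y)+o(T)$ for every plan $y$ of rate $E_{avg}/\beta$.

Additive error terms may depend on the instance, including $M$ and $N$, and the $o(T)$ term may also depend on the plan. Increasing $\alpha$ or $\beta$ preserves achievability. Throughout, $\Delta$ denotes $N$ times the network diameter.

## IV. Online Service Placement Algorithm

### A. Problem Transformation via a Virtual Queue

We first replace the budget by a price on migration.

**Definition 2.** An *$(\alpha,\beta_0)$-rule* is an online procedure that takes a price $\lambda\ge0$ and an interval $I$. From any starting placement, for every trace and plan $y$, it guarantees
$$\mathbb E[S_I(x)+\lambda E_I(x)]\le\alpha S_I(y)+\beta_0\lambda E_I(y)+C(1+\lambda),\tag{1}$$
$$\lambda E_I(x)\le C(\lambda+|I|)\quad\text{surely}.\tag{2}$$
The constant $C>0$ does not depend on $\lambda$, $I$, the starting placement, the trace or $y$.

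Given such a rule and $\beta>\beta_0$, set
$$E'=\frac{\beta_0}{\beta}E_{avg},\qquad \Lambda=\frac{2C}{E'},\qquad \xi=\frac{E_{avg}-E'}{2\Lambda}.$$

> **Algorithm 1: Online service placement.** Set $Q_1=0$. For $j=1,2,\dots$:
> 1. Let frame $I_j$ be the next $j$ slots. Set $V_j=\xi j^2$ and $\lambda_j=Q_j/V_j$.
> 2. Run the rule on $I_j$ at price $\lambda_j$, with fresh randomness.
> 3. Set $X_j=E_{I_j}(x)-jE'$ and $Q_{j+1}=\max\{Q_j+X_j,0\}$.

**Lemma 1.** Uniformly over traces and random choices, $\lambda_j=O(1)$, $|\lambda_{j+1}-\lambda_j|=O(1/j)$, and $E_{[1,T]}(x)\le E_{avg}T+O(\sqrt T)$.

*Proof.* Let $B=\max\{\Delta,E'\}$, so that $|X_j|\le Bj$. If $j\ge\Lambda$ and $\lambda_j\ge\Lambda$, then (2) gives $E_{I_j}(x)\le C+Cj/\Lambda\le jE'$, and the queue does not grow. If $\lambda_j<\Lambda$, then $Q_{j+1}\le\Lambda\xi j^2+Bj$. If $j<\Lambda$, then $Q_{j+1}\le B\Lambda^2$. By induction,
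$$Q_{j+1}\le\Lambda\xi j^2+Bj+B\Lambda^2.$$
Hence $\lambda_j=O(1)$, and
$$|\lambda_{j+1}-\lambda_j|\le Bj/V_{j+1}+\lambda_j(1-V_j/V_{j+1})=O(1/j).$$
The first $J$ frames contain $T_J=J(J+1)/2$ slots. Their migration cost is at most
$$E'T_J+Q_{J+1}\le(E'+2\Lambda\xi)T_J+O(J)=E_{avg}T_J+O(J).$$
An unfinished frame adds $O(\sqrt T)$. ∎

It remains to construct rules.

### B. Periodic Re-placement Method

The first rule works on every network. It has an integer period $\tau\ge1$.

> **Algorithm 2: Periodic re-placement.** Draw $U$ uniformly from $\{0,\dots,\tau-1\}$. The *update slots* are the $s\in I$ with $s\equiv U\pmod\tau$. At update slot $s$, let $s^-$ be the previous update slot, with $s^-=s$ for the first. Move to a placement minimizing
> $$\tau f_s(x)+\lambda\big(d(r_{s^-},x)+d(x,r_s)\big).\tag{3}$$
> In other slots, do not migrate.

Problem (3) is a minimum-cost flow problem with convex costs. It prices distance from the users' previous locations, which the algorithm and the plan have in common.

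### C. Network Signatures

To get below latency factor 3, we need a short description of how a user's movement affects different nodes. For an *anchor* $a$, a location $r$ and a node $i$, all in $\mathcal M$, define
$$\Gamma_a(r,i)=d(r,a)+d(a,i)-d(r,i).$$
This is 2-Lipschitz in $i$, and the triangle inequality gives
$$0\le\Gamma_a(r,i)\le2\min\{d(r,a),d(a,i)\}.\tag{4}$$
For $w\in\{2^j:j\in\mathbb Z\}$, *ring $w$* consists of the nodes with $w/2<d(a,i)\le w$.

**Definition 3.** A network has *$(\varepsilon,q,K)$-signatures* if the following holds for every anchor $a$ and ring $w$. Each node $i$ of the ring has a set $\mathrm{sig}(i)$ of at most $q$ tokens, and each $r\in\mathcal M$ has a set $\mathrm{view}(r)$ of at most $K$ tokens. Whenever $\mathrm{sig}(i)\cap\mathrm{view}(r)=\mathrm{sig}(i')\cap\mathrm{view}(r)$,
$$|\Gamma_a(r,i)-\Gamma_a(r,i')|\le\varepsilon\,(w+d(r,a)).$$

**Lemma 2.** Let $0<\varepsilon\le1$. A network of doubling dimension at most $\delta$ has signatures with $q=1$ and $K\le(16/\varepsilon)^\delta$. An $h$-minor-free network has signatures with $q$ and $K$ depending only on $h$ and $\varepsilon$.

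*Proof.* In the doubling case, take a maximal subset of the ring with pairwise distances above $\varepsilon w/4$. The ring is covered by at most $(16/\varepsilon)^\delta$ balls of radius $\varepsilon w/8$, and each contains at most one chosen point. Let $\mathrm{sig}(i)$ consist of one chosen point within $\varepsilon w/4$ of $i$, and let every view consist of all chosen points. Nodes with the same token are within $\varepsilon w/2$ of each other, so the Lipschitz property proves the claim.

In the minor-free case we use the tree cover theorem [12, Thm. 1.8]. For every $\varepsilon'\in(0,1)$ it provides $2^{h^{O(h)}/\varepsilon'}$ edge-weighted trees containing $\mathcal M$. Every tree distance $d_{\mathcal T}$ is at least $d$, and every pair of nodes has $d_{\mathcal T}\le(1+\varepsilon')d$ in some tree. Set
$$\varepsilon'=\varepsilon^2/18,\qquad L=3w/\varepsilon,\qquad \zeta=\varepsilon w/6=\varepsilon'L.$$
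If $d(r,a)\ge2w/\varepsilon$, the empty view suffices by (4). Otherwise $d(r,i)\le L$ for all $i$ in the ring.

Root each tree and regard its edges as segments. A *hub* of a node is a point on its path to the root of some tree, whose depth is a multiple of $\zeta$ and whose tree distance from the node is at most $L+2\zeta$. Each node has at most $L/\zeta+3$ hubs per tree.

Let $\tilde d(r,i)$ be the minimum of $d_{\mathcal T}(r,o)+d_{\mathcal T}(o,i)$ over common hubs $o$. Some tree has $d_{\mathcal T}(r,i)\le d(r,i)+\zeta$. In that tree there is a common hub at most $\zeta$ above the lowest common ancestor. Therefore
$$d(r,i)\le\tilde d(r,i)\le d(r,i)+3\zeta.$$

Let $\mathrm{sig}(i)$ contain $(o,\lfloor d_{\mathcal T}(i,o)/\zeta\rfloor)$ for each hub $o$ of $i$, together with $(*,\lfloor d(a,i)/\zeta\rfloor)$. Let $\mathrm{view}(r)$ contain all pairs $(o,l)$ in which $o$ is $*$ or a hub of $r$, and $l$ is an integer in $[0,L/\zeta+2]$. Since $L/\zeta=18/\varepsilon^2$, both sizes are bounded in terms of $h$ and $\varepsilon$.

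If $i$ and $i'$ have the same intersection with $\mathrm{view}(r)$, then $|\tilde d(r,i)-\tilde d(r,i')|\le\zeta$ and $|d(a,i)-d(a,i')|\le\zeta$. Their values of $\Gamma_a(r,\cdot)$ thus differ by at most $5\zeta\le\varepsilon w$. ∎

Signatures let us approximate $\Gamma_a$ by a sparse linear function. Put $\chi=2^q$ and $\gamma=(K+1)^{-q}$. The *features* of a node $i$ in ring $w$ are the pairs $c=(w,J)$ with $J\subseteq\mathrm{sig}(i)$, and we write $w_c=w$. A node has at most $\chi$ features, each with $w_c\le2d(a,i)$. The anchor has none.

**Lemma 3.** For each anchor $a$ and location $r$, there are coefficients $\theta_r(c)$ such that, for all nodes $i$ and features $c$,
$$\Big|\Gamma_a(r,i)-\sum_{c\text{ of }i}\theta_r(c)\Big|\le\varepsilon\big(2d(a,i)+d(r,a)\big),\tag{5}$$
$$|\theta_r(c)|\le2\chi w_c,\qquad \gamma\sum_c\frac{\theta_r(c)^2}{w_c}\le16\chi^2d(r,a).\tag{6}$$

*Proof.* Fix a ring $w$. For $J\subseteq\mathrm{view}(r)$, choose a node $i_J$ of the ring with $\mathrm{sig}(i_J)\cap\mathrm{view}(r)=J$, and put $\psi(J)=\Gamma_a(r,i_J)$. If no such node exists, put $\psi(J)=0$. For a feature $(w,J)$ with $J\subseteq\mathrm{view}(r)$, define
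$$\theta_r(w,J)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\psi(J').$$
Set all other coefficients to zero. By Möbius inversion, the sum in (5) equals $\psi(\mathrm{sig}(i)\cap\mathrm{view}(r))$, so (5) follows from Definition 3.

Write $\sigma=d(r,a)$. By (4), $|\theta_r(w,J)|\le2\chi\min\{w,\sigma\}$. At most $(K+1)^q=1/\gamma$ coefficients per ring are nonzero. Two geometric series give $\sum_w\min\{w,\sigma\}^2/w\le4\sigma$, which proves (6). ∎

The last sum converges over all scales. This is what removes the dependence on the diameter.

### D. Regularized Placement Method

Assume the network has $(\varepsilon,q,K)$-signatures with $\varepsilon\le1/100$. If $\lambda\le\varepsilon$, the method runs Algorithm 2 with $\tau=1$. Otherwise, set
$$\ell=\lceil\lambda/\varepsilon\rceil,\qquad m=\lceil\chi^4\varepsilon^{-2}\ln(1+1/\gamma)\rceil,\qquad W=m\ell,\qquad \eta=\varepsilon/\chi^3.$$

A *fractional placement* is a matrix $p\ge0$ with $\sum_ip_{ki}=1$ and $\sum_kp_{ki}\le\bar N_i$. Ordinary placements are the integral ones. Extend each $g_i$ by linear interpolation.

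Given anchors $a\in\mathcal M^N$, give user $k$ its own copy of the features for anchor $a^k$. For such a feature $c$, let $z_c(p)$ be the sum of $p_{ki}$ over the nodes $i$ that have it. Define
$$A(p)=\sum_{k,i}p_{ki}\,d(a^k,i)+\sum_ig_i\Big(\sum_kp_{ki}\Big),$$
$$\Phi(p)=\sum_cw_c\,\phi(z_c(p)),\qquad \phi(z)=(z+\gamma)\ln(1+z/\gamma)-z.$$
The function $\phi$ is convex and nonnegative, with $\phi(0)=0$ and $\phi(1)\le\ln(1+1/\gamma)$.

> **Algorithm 3: Regularized placement.** Draw $U$ uniformly from $\{0,\dots,W-1\}$. The *windows* are the intervals $[s,s+W)\subseteq I$ with $s\equiv U\pmod W$. Outside them, do not migrate. In each window, set $a=r_s$ and form $m$ blocks of $\ell$ slots. For block $b=1,\dots,m$:
> 1. Find a fractional placement $p^b$ minimizing
> $$\Psi_b(p)=bA(p)-\sum_{j<b}\langle G^j,z(p)\rangle+\Phi(p)/\eta.$$
> 2. Round $p^b$ to a placement $x^b$, and use $x^b$ throughout the block.
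> 3. For each feature $c$ of each user $k$, let $G^b_c$ be the block average of $\theta_{r_t^k}(c)$.

Step 1 is a convex program in $NM$ variables, which we take to be solved exactly.

For step 2, let $n_i=\sum_kp^b_{ki}$. The fractional placements with loads in $[\lfloor n_i\rfloor,\lceil n_i\rceil]$ form an integral flow polytope. Write $p^b$ as a convex combination of its vertices and sample one. The result respects capacities and has mean $p^b$. Each load takes at most two consecutive integer values, so
$$\mathbb E\,A(x^b)=A(p^b),\qquad \mathbb E\,z(x^b)=z(p^b).\tag{7}$$

## V. Performance Analysis

In Sections V-A and V-B, fix an interval $I$ and a plan $y$. Abbreviate
$$S=S_I(y),\quad E=E_I(y),\quad H_t=d(r_t,y_t),\quad H=\sum_{t\in I}H_t\le S,$$
and let $\mu(s,t]$ be the plan's migration cost in slots $s+1,\dots,t$. For $s<t$,
$$d(r_s,r_t)\le H_s+H_t+\mu(s,t].\tag{8}$$

### A. Periodic Re-placement

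**Theorem 1.** On every network, Algorithm 2 satisfies
$$\mathbb E[S_I(x)+\lambda E_I(x)]\le S+\frac{2(\tau-1+\lambda)}{\tau}H+\Big(\lambda+\frac{\tau-1}2\Big)E+O(\tau+\lambda).\tag{9}$$
For $\beta_0>1$, the choice $\tau=\max\{1,\lceil2(\beta_0-1)\lambda\rceil\}$ makes it a $\big(3+\frac1{\beta_0-1},\,\beta_0\big)$-rule.

*Proof.* The slots before the first update, together with the first migration, contribute $O(\tau+\lambda)$. For an update slot $s$, let $I(s)=I\cap(s,s+\tau)$. For $t\in I(s)$ we have $f_t(x_s)\le f_s(x_s)+d(r_s,r_t)$. Each migration after the first satisfies
$$d(x_{s^-},x_s)\le d(x_{s^-},r_{s^-})+d(r_{s^-},x_s).$$
The remaining cost is therefore at most the sum, over update slots, of the minimum of (3) plus $\sum_{t\in I(s)}d(r_s,r_t)$. Evaluating (3) at $y_s$ and applying (8) bounds it by
$$\sum_s\Big[\tau f_s(y_s)+\lambda\big(H_{s^-}+H_s+\mu(s^-,s]\big)+\sum_{t\in I(s)}\big(H_s+H_t+\mu(s,t]\big)\Big].$$

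Each slot is an update slot with probability $1/\tau$. In expectation, the first term sums to $S$, and the second to at most $2\lambda H/\tau+\lambda E+O(\lambda)$. The terms $H_s+H_t$ sum to at most $2(\tau-1)H/\tau$.

A migration of the plan $o$ slots after an update, with $1\le o<\tau$, appears in at most $\tau-o$ terms $\mu(s,t]$. One at an update slot appears in none. Its expected multiplicity is at most $(\tau-1)/2$, which proves (9).

The stated period satisfies $2\lambda/\tau\le1/(\beta_0-1)$ and $(\tau-1)/2\le(\beta_0-1)\lambda$. This gives (1). Condition (2) follows from $E_I(x)\le\Delta(1+|I|/\tau)$. ∎

### B. Regularized Placement

We first compare one window with a fixed placement. Let $F_b(x)$ be the average of $f_t(x)$ over block $b$.

**Lemma 4.** Fix a window with anchors $a$ and a placement $y^\circ$. Put
$$X=\sum_b\mathbb E\,F_b(x^b),\qquad Y=\sum_bF_b(y^\circ),\qquad Z=Y+m\,d(a,y^\circ).$$
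Then $X\le Y+50\varepsilon Z$ and $\sum_b\mathbb E\,d(a,x^b)\le3Z$.

*Proof.* Let $\sigma_b$ be the block average of $d(r_t,a)$. Put $\rho_b=\mathbb E\,d(a,x^b)$, $\rho=d(a,y^\circ)$, and $L_b(p)=A(p)-\langle G^b,z(p)\rangle$. Every placement $x$ satisfies
$$f_t(x)=d(r_t,a)+A(x)-\sum_k\Gamma_{a^k}(r^k_t,x^k).$$
Hence (5) gives
$$|F_b(x)-\sigma_b-L_b(x)|\le\varepsilon\big(2d(a,x)+\sigma_b\big).\tag{10}$$

Define $v_b=\min_p\{\sum_{j\le b}L_j(p)+\Phi(p)/\eta\}$. Then $v_0\ge0$, and
$$v_b=\min_p\{\Psi_b(p)-\langle G^b,z(p)\rangle\},\qquad \Psi_b(p^b)\ge v_{b-1}+A(p^b).$$
Write $z^b=z(p^b)$, and let
$$D(z,z')=(z+\gamma)\ln\frac{z+\gamma}{z'+\gamma}-(z-z')$$
be the Bregman divergence of $\phi$. Since $\Psi_b-\Phi/\eta$ is convex, the optimality of $p^b$ yields
$$\Psi_b(p)\ge\Psi_b(p^b)+\frac1\eta\sum_cw_cD(z_c(p),z^b_c).$$

If $|\eta G/w|\le1$, maximizing over $z$ gives
$$G(z-z')-\frac w\eta D(z,z')\le\frac w\eta(z'+\gamma)\Big(e^{\eta G/w}-1-\frac{\eta G}w\Big)\le\eta(z'+\gamma)\frac{G^2}w.$$
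This applies to every feature, because $|\eta G^b_c/w_c|\le2\chi\eta\le1$. Combining these inequalities,
$$L_b(p^b)\le v_b-v_{b-1}+\eta\sum_c(z^b_c+\gamma)\frac{(G^b_c)^2}{w_c}.\tag{11}$$

By the first bound in (6),
$$\sum_cz^b_c(G^b_c)^2/w_c\le4\chi^2\sum_cz^b_cw_c\le8\chi^3\rho_b.$$
By the second bound in (6) and Jensen's inequality, $\gamma\sum_c(G^b_c)^2/w_c\le16\chi^2\sigma_b$. The last term of (11) is thus at most $\varepsilon(8\rho_b+16\sigma_b)$.

Moreover, $\Phi(y^\circ)\le2\chi\rho\ln(1+1/\gamma)$, so the choice of $m$ gives $v_m\le\sum_bL_b(y^\circ)+2\varepsilon m\rho$. Sum (11) over $b$, and apply (7) and (10):
$$X\le Y+\varepsilon\sum_b(10\rho_b+18\sigma_b+4\rho).$$

The triangle inequality gives $\sigma_b\le F_b(y^\circ)+\rho$ and $\rho_b\le\sigma_b+\mathbb E\,F_b(x^b)$. Thus $\sum_b\sigma_b\le Z$ and $\sum_b\rho_b\le Z+X$. Since $Y\le Z$ and $m\rho\le Z$,
$$X-Y\le\varepsilon\big(10(X-Y)+42Z\big).$$
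As $\varepsilon\le1/100$, this implies $X-Y\le50\varepsilon Z$. In particular $X\le2Z$, and so $\sum_b\rho_b\le3Z$. ∎

**Theorem 2.** On a network with $(\varepsilon,q,K)$-signatures and $\varepsilon\le1/100$, the regularized method is a $(1+114\varepsilon,\ 4m/\varepsilon)$-rule.

*Proof.* For both ranges of $\lambda$ we have $\lambda E_I(x)\le\varepsilon\Delta|I|$, which gives (2). For $\lambda\le\varepsilon$, inequality (9) with $\tau=1$ gives (1).

Now let $\lambda>\varepsilon$, so that $W\le2m\lambda/\varepsilon$. Apply Lemma 4 to the window starting at $s$, with $y^\circ=y_s$, and call the resulting quantities $Y_s$ and $Z_s$. Then
$$\ell Y_s\le WP(y_s)+\sum_{t=s}^{s+W-1}H_t+W\mu(s,s+W-1],\qquad \ell Z_s=\ell Y_s+WH_s.$$
Windows are disjoint, and each slot starts a window with probability at most $1/W$. Therefore
$$\mathbb E\sum_s\ell Y_s\le S+WE,\qquad \mathbb E\sum_s\ell Z_s\le2S+WE.$$
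Fewer than $2W$ slots lie outside windows, so
$$\mathbb E\,S_I(x)\le(1+100\varepsilon)S+\tfrac32WE+O(\lambda).$$

Bound every migration after the first by a path through the anchors. This gives
$$E_I(x)\le\Delta+2\sum_{\text{windows}}\sum_bd(a,x^b)+\sum_sd(r_s,r_{s+W}),$$
where the last sum runs over consecutive pairs of windows. By Lemma 4 and (8),
$$\mathbb E\,E_I(x)\le\Delta+\frac6\ell(2S+WE)+\frac{2S}W+E\le\Delta+\frac{14S}\ell+7mE.$$
Multiply by $\lambda$ and add the latency bound. Since $\lambda/\ell\le\varepsilon$ and $\frac32W+7m\lambda\le4m\lambda/\varepsilon$, we obtain (1). ∎

### C. Optimality Analysis

**Theorem 3.** In the model of Section III, let $0<\varepsilon\le1$ and $\delta\ge1$.

1. There is $\beta=O(\delta\varepsilon^{-3}\log(2/\varepsilon))$, with an absolute implied constant, such that $(1+\varepsilon,\beta)$ is achievable on every network of doubling dimension at most $\delta$.
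2. For every $h$ there is $\beta=\beta(h,\varepsilon)$ such that $(1+\varepsilon,\beta)$ is achievable on every $h$-minor-free network.
3. If $\alpha>3$ and $\beta>1+1/(\alpha-3)$, then $(\alpha,\beta)$ is achievable on every network.

*Proof.* We show that Algorithm 1, run with an $(\alpha,\beta_0)$-rule, achieves $(\alpha,\beta)$ for any $\beta>\beta_0$. Lemma 1 gives the budget condition.

Let $y$ have rate $E_{avg}/\beta=E'/\beta_0$, witnessed by $(e_t)$. Put $Y_j=\sum_{t\in I_j}(\beta_0e_t-E')$. The partial sums $Z_J=\sum_{j\le J}Y_j$ are $o(J^2)$.

Apply (1) to each frame, conditionally on the earlier frames, and subtract $\lambda_jjE'$ from both sides. Since prices are bounded,
$$\mathbb E\sum_{j\le J}\big(S_{I_j}(x)+\lambda_jX_j\big)\le\alpha\sum_{j\le J}S_{I_j}(y)+\mathbb E\sum_{j\le J}\lambda_jY_j+O(J).\tag{12}$$

The drift inequality $Q_{j+1}^2\le(Q_j+X_j)^2$ and the bound $|X_j|\le Bj$ give
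$$\sum_{j\le J}\lambda_jX_j\ge\sum_{j\le J}\frac{Q_{j+1}^2-Q_j^2}{2V_j}-\frac{B^2J}{2\xi}\ge-\frac{B^2J}{2\xi}.$$
The last step holds because $Q_1=0$ and $V_j$ is increasing. Summation by parts and Lemma 1 give
$$\sum_{j\le J}\lambda_jY_j=\lambda_JZ_J-\sum_{j<J}(\lambda_{j+1}-\lambda_j)Z_j=o(J^2),$$
uniformly over random choices. Substituting both bounds in (12) proves the latency condition at the ends of frames. An unfinished frame adds $O(\sqrt T)$.

Part 3 now follows from Theorem 1 with $\beta_0=1+1/(\alpha-3)$. Parts 1 and 2 follow from Lemma 2 and Theorem 2 with $\varepsilon/114$ in place of $\varepsilon$. In the doubling case, $\chi=2$ and $m=O(\delta\varepsilon^{-2}\log(2/\varepsilon))$. ∎

*Bounded deviations from the model.* Suppose the demands $R^k(t)$ of [1] vary arbitrarily in $[R/\kappa,R]$, and run the algorithm with $g_i(n)=Rn^2/F_i$. The true computing delay lies between $P/\kappa$ and $P$, so latency factors grow by at most a factor $\kappa$.

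Part 3 loses less. The plan's computing delay has coefficient one in (9), so the latency factor becomes $\max\{\alpha,\kappa\}$. There is no loss for $\kappa\le3$, which covers the demand range simulated in [1]. Similarly, if true migration costs lie between $d/\kappa$ and $d$, budget factors grow by at most a factor $\kappa$.

## VI. Performance Limits

### A. Setup

Both constructions have one user, unit capacities and two kinds of nodes. The user moves among slow *access nodes* according to a finite Markov chain known to the algorithm. The other nodes are *hosts*, which have zero computing delay, and $x_0$ is a host. We take $g_i(0)=0$. Adding a small constant to every $g_i(1)$ puts the instances in the form $R/F_i$ of [1] and changes the ratios arbitrarily little.

Any incidence relation between two disjoint sets defines an *incidence metric*. Distinct points of the same set are at distance 2. Points of different sets are at distance 1 if incident and 3 otherwise. The triangle inequality holds because every two-step path has length at least 2, and at least 3 if its ends lie in different sets.

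In each construction, every trace has a plan of latency 1 per slot and rate $E_{avg}/\beta$. Suppose an algorithm achieves $(\alpha,\beta)$. Per-slot costs are bounded, so the reverse Fatou lemma lets us average over the random trace. The algorithm's expected average latency then has upper limit at most $\alpha$, and its expected average migration cost has upper limit at most $E_{avg}$.

### B. Dependence on Dimension

**Theorem 4.** Let $1\le\alpha<3$ and $\delta\ge1$. If $(\alpha,\beta)$ is achievable on every network of doubling dimension at most $\delta$, then
$$\beta\ge\frac{3-\alpha}4\left\lfloor\frac{\delta-1}{\log_2\lceil4/(3-\alpha)\rceil}\right\rfloor.$$

*Proof.* For integers $n\ge2$ and $L\ge1$, take hosts $[n]^L$ and access nodes $[L]\times[n]$. Host $\omega$ is incident to $(j,a)$ if its $j$th coordinate is $a$. Use the incidence metric, with computing delay 3 at access nodes. There are at most $2n^L$ nodes, so the doubling dimension is at most $1+L\log_2n$.

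In slot $t$ the user is at $(j,a_t)$, where $j\equiv t\pmod L$ and the $a_t$ are independent and uniform. Every $L$ slots, the plan moves to the host incident to the next $L$ locations. It has latency 1 and rate $2/L$. Set $E_{avg}=2\beta/L$.

Let $\omega_t$ be the last host the algorithm has occupied up to slot $t$. Call $t$ a *switch* if $\omega_t\ne\omega_{t-1}$. By the triangle inequality, the number of switches is at most half the migration cost.

Latency is always at least 1. It is at least 3 unless $t$ is a switch or $\omega_{t-1}$ is incident to $r_t$, and the latter has probability $1/n$. Hence
$$\alpha\ge3-\frac2n-\frac{2\beta}L.\tag{13}$$
Take $n=\lceil4/(3-\alpha)\rceil$ and $L=\lfloor(\delta-1)/\log_2n\rfloor$. The claim follows from (13), and is trivial if $L=0$. ∎

With $n=2$, $L=4$ and $\beta=1$, inequality (13) gives $\alpha\ge3/2$ on 24 nodes. This is the instance announced in Section I.

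### C. Latency-Budget Trade-off on General Networks

**Theorem 5.** If $(\alpha,\beta)$ is achievable on every network, then $\beta>1$ and $\alpha\ge3+1/(\beta-1)$.

*Proof.* It suffices to treat $\beta>1$. Achievability at $\beta=1$ would imply the inequality for every $\beta>1$, which is impossible. Fix positive integers $\tau,L,n$, and set $v=2/((\beta-1)\tau)$.

*The network.* The access nodes are the vertices of the cube $\{0,1\}^n$, with computing delay $3+v\tau$. A *route* is a walk of $L$ steps in the cube. A host is a pair $(\omega,u)$, where $\omega$ is a route and $u$ is a vertex on it. Its *label* is $\omega$ and its *position* is $u$. An access node is its own label and position.

Put the incidence metric on labels, with each route incident to its vertices. The distance between two nodes is the distance between their labels plus $v$ times the Hamming distance between their positions.

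*The trace and the plan.* The user performs a simple random walk $r_0,r_1,\dots$. For $jL<t\le(j+1)L$, the plan uses host $((r_{jL},\dots,r_{(j+1)L}),r_t)$. It has latency 1 and rate $v+2/L$. Set $E_{avg}=\beta(v+2/L)$.

*The budget limits switches.* Let $\omega_t$ be the label of the last host the algorithm has occupied up to slot $t$. Call $t$ a switch if $\omega_t\ne\omega_{t-1}$, and let $\rho$ be the upper limit of the expected number of switches per slot. The label part of the migration cost is at least twice the number of switches.

The position part of the cost in slots $t+1,\dots,t+L$ is at least
$$v\,\mathrm{Ham}(r_t,r_{t+L})-f_t(x_t)-f_{t+L}(x_{t+L}).$$
Each of these $L$ steps moves the user toward $r_t$ with probability at most $L/n$, so $\mathbb E\,\mathrm{Ham}(r_t,r_{t+L})\ge L(1-2L/n)$. Sum over $t$, noting that each slot is counted at most $L$ times. The expected average position cost has lower limit at least $v(1-2L/n)-2\alpha/L$. Therefore
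$$2\rho\le\beta(v+2/L)-v(1-2L/n)+2\alpha/L.\tag{14}$$

*Few switches force high latency.* Let $D(r,\omega)$ be the Hamming distance from $r$ to the nearest vertex of $\omega$, capped at $\tau$. Call slot $t$ *lucky* if
$$D(r_t,\omega_{t-1})<\min\{\tau,\ D(r_{t-1},\omega_{t-1})+1\}.$$
This requires a step toward a vertex of $\omega_{t-1}$ within distance $\tau$ of $r_{t-1}$. Given the past, its probability is at most $(L+1)\tau/n$.

A *reset* is a switch, a lucky slot, or slot 0. Let $A_t$ be the time since the last reset, with $A_t=0$ at resets. By induction, $D(r_t,\omega_t)\ge\min\{\tau,A_t\}$. In particular, $r_t$ is not on $\omega_t$ when $A_t\ge1$. Whether $x_t$ is a host or an access node,
$$f_t(x_t)\ge3-2\cdot\mathbf 1[A_t=0]+v\min\{\tau,A_t\}.$$
Relative to $3+v\tau$ per slot, each reset saves at most $2+v\tau(\tau+1)/2$ in total. Hence
$$\alpha\ge3+v\tau-\Big(\rho+\frac{(L+1)\tau}n\Big)\Big(2+\frac{v\tau(\tau+1)}2\Big).\tag{15}$$

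Substitute (14) in (15), and let $n\to\infty$ and then $L\to\infty$. The bound on $\rho$ tends to $(\beta-1)v/2=1/\tau$, so
$$\alpha\ge3-\frac2\tau+\frac{\tau-1}{(\beta-1)\tau}.$$
Letting $\tau\to\infty$ completes the proof. ∎

## VII. Conclusion

With metric costs and fixed convex computing delays, an online operator can approach the offline latency on doubling and minor-free networks using a budget factor independent of system size. For latency factors strictly between 1 and 3, the necessary factor grows linearly with the doubling dimension. Above 3, periodic minimum-cost flow computations approach the optimal trade-off over all networks.

Several questions remain. We have not determined the best dependence on $\varepsilon$, and our constant for minor-free networks is very large. The guarantees are asymptotic in time. Services of very different sizes, and demands with unbounded variation, fall outside the size-independent bounds proved here.

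## References

[1] T. Ouyang, Z. Zhou, and X. Chen, "Follow me at the edge: Mobility-aware dynamic service placement for mobile edge computing," *IEEE JSAC*, 2018. arXiv:1809.05239.

[2] Y. Sun, S. Zhou, and J. Xu, "EMM: Energy-aware mobility management for mobile edge computing in ultra dense networks," *IEEE JSAC*, 2017.

[3] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," *IEEE CDC*, 2010.

[4] D. L. Black and D. D. Sleator, "Competitive algorithms for replication and migration problems," Carnegie Mellon University technical report, 1989.

[5] J. Westbrook, "Randomized algorithms for multiprocessor page migration," *SIAM J. Comput.*, 1994.

[6] M. Bienkowski, J. Byrka, and M. Mucha, "Dynamic beats fixed: On phase-based algorithms for file migration," arXiv:1609.00831.

[7] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," *FOCS*, 1996.

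[8] C. Coester, Y. Huang, and M. Mitzenmacher, "Competitive online clustering with movement cost," arXiv:2610.22824, 2026.

[9] C. Coester and J. R. Lee, "Pure entropic regularization for metrical task systems," *COLT*, 2019.

[10] S. Bubeck, C. Coester, and Y. Rabani, "The randomized $k$-server conjecture is false!" *STOC*, 2023.

[11] S. Har-Peled and S. Mazumdar, "On coresets for $k$-means and $k$-median clustering," *STOC*, 2004.

[12] H.-C. Chang, J. Conroy, H. Le, L. Milenković, S. Solomon, and C. Than, "Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more," *SODA*, 2024. arXiv:2308.00555.

[13] N. Buchbinder, S. Chen, and J. Naor, "Competitive analysis via regularization," *SODA*, 2014.

[14] S. Bubeck, N. Devanur, Z. Huang, and R. Niazadeh, "Online auctions and multi-scale online learning," *ACM EC*, 2017.

[15] D. P. Helmbold and M. K. Warmuth, "Learning permutations with exponential weights," *JMLR*, 2009.

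[16] S. Guha and S. Khuller, "Greedy strikes back: Improved facility location algorithms," *J. Algorithms*, 1999.
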